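# What Exact Margins Add to Differentially Private Tests of Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator may publish the row and column totals of a contingency table exactly and protect the rest with differential privacy. We determine how much this helps a test of independence. Consider any number of independent tables with at least two records each, a specified alternative, and the null hypothesis of independence with the same marginal distributions. For every $0\le\epsilon\le1$, the smallest sum of the two error probabilities is $\exp(-\Theta(L+\Lambda))$, up to a factor of four and with universal constants. Here $L$ is a clipped chi-squared divergence and $\Lambda$ is a truncated log-determinant of canonical correlations. The best permutation tests, and the best tests that also protect the totals, have exponent $\Theta(L)$.

The main step shows that the Bhattacharyya distance between the null and alternative laws of the totals is $\Theta(\Lambda)$ for every distribution. For categorical data with equal sample sizes, this solves the broken sample detection problem in finite samples, up to a constant factor in the exponent.

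## 1 Introduction

Statistical agencies often publish some totals without noise. For a two-way table the natural candidates are its *margins*, the row and column totals. What remains confidential is the pairing of the two attributes. It can be protected by the marginal-neighbor version of differential privacy (Kifer and Machanavajjhala, 2014).

Wang, Lee and Kifer (2015) built a permutation testbed on this definition. They proposed it as a way to forecast how a test will perform when the margins are protected too, and they supported the proposal by comparing noise scales. Two questions remain. Can a test with unrestricted access to the margins do much better than every fully private test? And how much evidence about association do the margins carry on their own? The second question goes back to Fisher (1935), and its answer depends sharply on the distribution.

**Example 1.1 (Strong association).** Suppose that two balanced binary attributes agree in all $n$ records. Reject independence when the first row total equals the first column total and lies between $n/3$ and $2n/3$. Under any independent distribution these totals are independent binomials, so the test rejects with probability $O(n^{-1/2})$. Under the alternative it rejects with probability tending to one. It spends no privacy budget. By Theorem 2, a private permutation test needs order $1/\epsilon$ records, as does any test that protects the margins.

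**Example 1.2 (Weak association).** If the correlation is $0.1$ instead, the margins of one table never give a reliable test, however large $n$ is. However, margins are often published for many strata, such as districts or blocks. When the marginal distributions are known, their small contributions add up.

In this paper we answer both questions for every specified alternative, taking as null hypothesis the product of its marginal distributions. All constants are universal, and $\epsilon\le1$.

- The information in the margins has order $\Lambda$, a spectral quantity computed from the distribution and the sample size (Theorem 1).
- The best private permutation test has error exponent of order $L$, whether or not it protects the margins (Theorem 2). In this sense the testbed's forecast is correct.
- The best test with public margins has exponent of order $L+\Lambda$ (Theorem 3). Combining margins with private access to the pairing gains only a constant factor over the better of the two.

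We also treat unspecified alternatives with uniform marginal distributions and even table dimensions. At small separations, public margins leave the order of the minimax sample size unchanged (Theorem 4).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries and Notations

- There are $S$ independent strata. Stratum $s$ has a fixed number $n_s\ge2$ of independent records $(X,Y)$ with values in a finite set. We drop $s$ when discussing one stratum.
- Under the alternative a record has law $Q$, with positive marginals $p$ and $q$. Under the null it has law $P=p\otimes q$. The corresponding laws of the whole dataset are $\mathbf Q$ and $\mathbf P$.
- We write $K=Q/P$ and $h=K-1$. Then $h\ge-1$, and $h$ has mean zero under $P$ along every row and every column.
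- A kernel $\tilde K$ with $0\le\tilde K\le K$ acts from $L^2(q)$ to $L^2(p)$ by $(\tilde Kg)(x)=\sum_y\tilde K(x,y)g(y)q(y)$. Its singular values are $\sigma_1(\tilde K)\ge\sigma_2(\tilde K)\ge\cdots$. They are at most one, since $|\langle f,\tilde Kg\rangle|\le E_Q|f(X)g(Y)|$. The maximal correlation is $\rho=\sigma_2(K)$.
- The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 Review of Hypothesis Testing

A test is a function $\varphi$ of the $S$ tables, giving the probability of rejection. A *swap* exchanges the $Y$-values of two records in one stratum. For a function $f$ of the tables, let $\bar f$ be its average over all permutations of the $Y$-values within strata. It depends only on the margins.

**Definition 1 (Errors).** The total error and the permutation error of $\varphi$ are
$$\eta(\varphi)=E_{\mathbf P}\varphi+E_{\mathbf Q}(1-\varphi),\qquad \eta_{\rm perm}(\varphi)=\max\bar\varphi+E_{\mathbf Q}(1-\varphi).$$

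A *permutation test* of level $\alpha$ is one with $\max\bar\varphi\le\alpha$. It is valid whenever $X$ and $Y$ are independent within strata, whatever their marginal distributions. In particular, $\eta\le\eta_{\rm perm}$.

For two laws $\mu,\mu'$ on a finite set, the Bhattacharyya distance is $B=-\log\sum\sqrt{\mu\mu'}$. It is additive over independent components. The least total error of a test between the two laws is $\eta_0=\sum\min(\mu,\mu')$. We use the standard inequalities
$$\max\{\tfrac12e^{-2B},\,1-\sqrt{2B}\}\le\eta_0\le e^{-B},\qquad e^{-B}\le\sqrt{\mu(\mathcal E)}+\sqrt{\mu'(\mathcal E^c)}, \tag{1}$$
where $\mathcal E$ is any event.

### 2.2 Review of Differential Privacy

**Definition 2 (Private tests).** Consider the inequalities
$$\varphi(T)\le e^\epsilon\varphi(T'),\qquad 1-\varphi(T)\le e^\epsilon(1-\varphi(T')).$$
A test is *$\epsilon$-DP* if they hold whenever $T$ and $T'$ differ in the value of one record. It is *$\epsilon$-MN*, for marginal-neighbor private, if they hold whenever $T$ and $T'$ differ by one swap.

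An $(\epsilon/2)$-DP test is $\epsilon$-MN. The $0$-MN tests are exactly the functions of the margins.

## 3 Related Work

Cho and Awan (2024) develop privacy guarantees in the presence of invariants and apply them to tables with exact margins, including an optimal unbiased test for a $2\times2$ table. Bailie, Gong and Meng (2025) study data swapping, whose invariants are margins within strata. Kim and Schrab (2023) construct permutation tests under ordinary differential privacy.

Without public margins, Canonne et al. (2019) characterize the sample complexity of private tests between two distributions. Our $L$ plays the role of their divergence. We borrow their ideas of clipping the likelihood ratio and separating small from large ratios. Their coupling changes the margins, so it does not constrain MN tests. We replace it with a telescoping argument along a chain of symmetric groups, a device familiar from Maurey's (1979) concentration inequality. Acharya, Sun and Zhang (2018) determine the minimax sample complexity of private uniformity testing.

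Plackett (1977) studied the information in the margins of a $2\times2$ table. Observing only the margins is also known as the *broken sample* problem (DeGroot, Feder and Goel, 1971). For a fixed distribution and $n\to\infty$, Jiao, Wu and Xu (2025) proved a conjecture of Bai and Hsing (2005): consistent detection is possible exactly when the chi-squared information is infinite or $\rho=1$. They also treat unequal sample sizes, continuous data and, under further conditions, distributions that vary with $n$.

The second-moment identity in Appendix A comes from this literature; see also Paslev and Huleihel (2024). Theorem 1 proves that a truncated version of that bound is tight, up to a constant factor in the exponent, for every categorical distribution and every $n\ge2$.

## 4 Private Hypothesis Testing with Public Margins

### 4.1 The Information in the Margins

For one stratum, let $B(Q,n)$ be the Bhattacharyya distance between the laws of the margins under $P^n$ and $Q^n$. Define
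$$\Lambda(Q,n)=\inf_{0\le\tilde K\le K}\Big\{n\log\frac1{E_P\tilde K}+\sum_{j\ge2}\log\frac1{1-\sigma_j(\tilde K)^2}\Big\}.$$
The first term is the cost of discarding part of the alternative. The second measures the correlation that remains.

**Theorem 1 (Margins alone).** *For every $Q$ on a finite product set and every $n\ge2$,*
$$c\,\Lambda(Q,n)\le B(Q,n)\le\tfrac32\Lambda(Q,n).$$

The proof is in Appendix A. By (1), along any sequence of distributions and sample sizes, the margins detect dependence consistently if and only if $\Lambda\to\infty$. They are asymptotically useless if and only if $\Lambda\to0$.

There is often a closed form. Put
$$M=E_P\min(h^2,n|h|),\qquad \tau=E_P(h-n)_+.$$

**Corollary 1.** *We always have $\Lambda(Q,n)\ge cM$. If $\tau\le\frac12$ and $\rho<1$, then $\Lambda(Q,n)\le CM\log\frac{e}{1-\rho}$.*

The proof is in Appendix B. For example, if $K\le3$ and $\rho\le0.9$, then $B\asymp E_Ph^2$. Under these conditions the margins of a table of any size are worth about one unprotected record.

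### 4.2 Permutation Tests

Define
$$\ell_s=E_{P_s}\min(h_s^2,\epsilon|h_s|),\qquad L=\sum_sn_s\ell_s,\qquad \Lambda=\sum_s\Lambda(Q_s,n_s).$$

**Theorem 2 (The testbed).** *In the setting of Section 2, let $0\le\epsilon\le1$.*

1. *Some $(\epsilon/2)$-DP test has $\eta_{\rm perm}\le e^{-cL}$.*
2. *Every $\epsilon$-MN test has $\eta_{\rm perm}\ge\frac14e^{-CL}$.*
3. *Every $\epsilon$-DP test has $\eta\ge\frac14e^{-CL}$.*

Part 2 is the main assertion. Part 3 is an exponential form of the lower bound of Canonne et al., included for comparison. The theorem compares optimal tests, and does not say that each particular statistic behaves alike in the two models.

The test in part 1 is built as follows. Let $\psi_s=\frac1{24}\max(-\epsilon,\min(h_s,\epsilon))$, and let $\Psi$ be the sum of $\psi_s(X,Y)$ over all records. Set
$$W=e^{\Psi}\big/\,\overline{e^{\Psi}},\qquad \varphi=\frac{tW}{1+tW},\qquad t=e^{-L/384}. \tag{2}$$
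Dividing by the permutation average is a standard way to construct an e-value.

### 4.3 General Tests

**Theorem 3 (Public margins).** *In the setting of Section 2, for every $0\le\epsilon\le1$,*
$$\tfrac14e^{-C(L+\Lambda)}\ \le\ \min_{\varphi\ \epsilon\text{-MN}}\eta(\varphi)\ \le\ e^{-c(L+\Lambda)}.$$

Theorems 2 and 3 are proved in Appendix C. If every stratum has $\tau\le\frac12$ and $\rho\le0.9$, the exponent is comparable to a sum over cells. Each cell contributes its null probability times the following amount.

| Size of $\lvert h\rvert$ | Contribution | Source of the evidence |
|---|---|---|
| $0$ to $\epsilon$ | $nh^2$ | pairing, limited by sampling error |
| $\epsilon$ to $n\epsilon$ | $n\epsilon\lvert h\rvert$ | pairing, limited by privacy |
| $n\epsilon$ to $n$ | $h^2$ | correlated totals |
| above $n$ | $n\lvert h\rvert$ | rare coincidences in the totals |

### 4.4 Unspecified Alternatives

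**Theorem 4 (Uniform marginals).** *Consider one table with $k$ cells and even numbers of rows and columns. Let $P$ be uniform, $0<\epsilon\le1$ and $0<d\le c$. We require a single test with $\eta\le\frac13$ for every $Q$ that has uniform marginals and satisfies $\mathrm{TV}(P,Q)\ge d$. The least $n$ for which an $\epsilon$-MN test does this has order*
$$\frac{\sqrt k}{d^2}+\frac{\sqrt k}{d\sqrt\epsilon}+\frac{k^{1/3}}{d^{4/3}\epsilon^{2/3}}+\frac1{d\epsilon}.$$

This is the rate that Acharya, Sun and Zhang obtained under full privacy. The new assertion, proved in Appendix D, is that the lower bound survives publication of the margins.

## 5 Examples

Sample sizes in this section refer to total error at most $\frac18$.

**Many small tables.** Take $S$ balanced $2\times2$ tables of size $n$, each with correlation $r\le\frac12$. Then $L=Sn\min(r^2,\epsilon r)$ and $\Lambda\asymp Sr^2$. When $n\epsilon<r$, public margins reduce the required number of strata from order $1/(n\epsilon r)$ to order $1/r^2$.

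**One large table.** Let $X$ be uniform on $k$ categories. With probability $r\le\frac12$ let $Y=X$, and otherwise let $Y$ be independent and uniform. If $k\ge C/r^2$, then $L\asymp n\epsilon r$ and $\Lambda\asymp\min(kr^2,nr)$. Private permutation tests and fully private tests need $n\asymp1/(\epsilon r)$. The margins alone suffice at $n\asymp1/r$, which is optimal even without privacy because $\mathrm{TV}(P,Q)\le r$.

**Perfect association.** Let $X=Y$ be uniform on $k$ categories, with $2\le k\le n/2$. Then $M=k-1$, but $\Lambda\asymp k\log(1+n/k)$. For the upper bound take $\tilde K=(1-k/n)K$. For the lower bound apply Lemmas 1 and 3 below, with $a(x)$ the $x$th coordinate vector. Thus $M$ cannot replace $\Lambda$ in general.

## 6 Conclusions

For a specified alternative with known marginal distributions, exact margins add a term of order $\Lambda$ to the error exponent of private independence testing. Permutation tests cannot collect this term. The permutation testbed therefore reflects what is achievable under full privacy, but it can greatly understate what is achievable once margins are published.

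We have not optimized constants or running times. Theorems 1 and 3 do not characterize the use of margins when the null marginal distributions are unknown. Composite alternatives other than those of Theorem 4 are also left open.

## References

- Acharya, J., Sun, Z. and Zhang, H. (2018) Differentially private testing of identity and closeness of discrete distributions. In *NeurIPS*.
- Bai, Z. and Hsing, T. (2005) The broken sample problem. *Probab. Theory Related Fields*, **131**.
- Bailie, J., Gong, R. and Meng, X.-L. (2025) A refreshment stirred, not shaken: invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449.
- Ball, K. (1989) Volumes of sections of cubes and related problems. *Lecture Notes in Math.*, **1376**.
- Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019) The structure of optimal private tests for simple hypotheses. In *STOC*.
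- Cho, Y. H. and Awan, J. (2024) Formal privacy guarantees with invariant statistics. arXiv:2410.17468.
- DeGroot, M., Feder, P. and Goel, P. (1971) Matchmaking. *Ann. Math. Statist.*, **42**.
- de la Peña, V. and Giné, E. (1999) *Decoupling*. Springer.
- Finner, H. (1992) A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, **20**.
- Fisher, R. A. (1935) The logic of inductive inference. *J. R. Statist. Soc.*, **98**.
- Jiao, S., Wu, Y. and Xu, J. (2025) The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. Preprint.
- Kifer, D. and Machanavajjhala, A. (2014) Pufferfish: a framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, **39**.
- Kim, I. and Schrab, A. (2023) Differentially private permutation tests: applications to kernel methods. Preprint.
- Maurey, B. (1979) Construction de suites symétriques. *C. R. Acad. Sci. Paris*, **288**.
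- Paninski, L. (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, **54**.
- Paslev, V. and Huleihel, W. (2024) Testing dependency of unlabeled databases. *IEEE Trans. Inform. Theory*.
- Plackett, R. L. (1977) The marginal totals of a 2×2 table. *Biometrika*, **64**.
- Rudelson, M. and Vershynin, R. (2015) Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*
- Santaló, L. (1949) Un invariante afín para los cuerpos convexos del espacio de n dimensiones. *Portugal. Math.*, **8**.
- Wang, Y., Lee, J. and Kifer, D. (2015) Revisiting differentially private hypothesis tests for categorical data. arXiv:1511.03376.

## A Proof of Theorem 1

Write $B=B(Q,n)$, $u=\min(h,n)$ and $K_0=1+u=\min(K,n+1)$. Then
$$E_PK_0=1-\tau,\qquad M=E_P[hu]=E_Pu^2+n\tau\le2n. \tag{3}$$

### A.1 The upper bound

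The likelihood ratio of the margins is $\frac1{n!}\sum_\pi\prod_iK(X_i,Y_{\pi(i)})$. Let $Z$ be the same expression with $\tilde K$ in place of $K$. Then $e^{-B}\ge E_{\mathbf P}\sqrt Z$ and $E_{\mathbf P}Z=(E_P\tilde K)^n$.

Expand $Z^2$ and integrate out the $X_i$. The remaining integral factors over the cycles of a uniform permutation $\pi$, and a cycle of length $l$ contributes $\operatorname{tr}(\tilde K^*\tilde K)^l$. By the cycle index formula,
$$E_{\mathbf P}Z^2=E_\pi\prod_{\text{cycles }\gamma}\sum_j\sigma_j^{2|\gamma|}=\sum_{k_1+k_2+\cdots=n}\prod_j\sigma_j^{2k_j}\le\prod_{j\ge2}\frac1{1-\sigma_j^2},$$
since $\sigma_1\le1$. Hölder's inequality gives $E\sqrt Z\ge(EZ)^{3/2}(EZ^2)^{-1/2}$. Hence $B\le\frac32\Lambda(Q,n)$.

### A.2 Three tests based on the margins

**Lemma 1.** $B\ge cM$.

*Proof.* Center $K_0$ along rows and columns:
$$w(x,y)=K_0(x,y)-E_qK_0(x,\cdot)-E_pK_0(\cdot,y)+E_PK_0.$$
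The last three expectations lie in $[0,1]$. Therefore $-2\le w\le2n$, and since each row has mean zero, $E_q|w(x,\cdot)|\le4$. The operator with kernel $w$ is $K_0$ composed with two orthogonal projections, so it has norm at most one. Also $w$ is the projection of $u$ onto doubly centered functions, which gives
$$E_Pw^2\le M,\qquad E_Qw=E_P[hu]=M.$$
The difference $u-w$ is a row function plus a column function, so $E_Q(u-w)^2\le2E_P(u-w)^2\le2M$. Together with $E_Qu^2=E_Pu^2+E_P[hu\cdot u]\le(n+1)M$, this yields $E_Qw^2\le5nM$.

Let $\theta=1/1000$ and
$$F=\prod_{j=1}^n\Big(1+\frac\theta n\sum_{i=1}^nw(X_i,Y_j)\Big).$$
This is a positive function of the margins, and $E_{\mathbf P}F=1$. By Cauchy–Schwarz,
$$e^{-2B}\le E_{\mathbf P}F^{1/2}\,E_{\mathbf Q}F^{-1/2}\le E_{\mathbf Q}F^{-1/2}.$$

*Decoupling.* We use a random partition, as in de la Peña and Giné (1999). Let $I$ contain each index independently with probability $\frac12$. Put
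$$G_I(y)=\frac{2\theta}n\sum_{i\in I}w(X_i,y),\qquad z_j=G_I(Y_j)+\frac\theta nw(X_j,Y_j)\quad(j\notin I).$$
Then $z_j\ge-\frac12$, and the $j$th factor of $F$ is $E_I[1+z_j\mid j\notin I]$. Concavity gives $\log F\ge2E_I\sum_{j\notin I}\log(1+z_j)$. Hence
$$F^{-1/2}\le E_I\prod_{j\notin I}(1+z_j)^{-1}.$$

Let $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-\frac12$ otherwise. It satisfies $|H'|\le1$, $(H')^2\le2H$, and
$$H(a+b)\le H(a)+H'(a)b+b^2/2\le2H(a)+b^2.$$
Moreover, $(1+z)^{-1}\le1-z+4H(z)$ for $z\ge-\frac12$.

Put $U_I=nE_qH(G_I)$ and $\zeta=(\theta-20\theta^2)M/n\in[0,1]$. Given $I$ and the records in $I$, the $z_j$ are independent under $\mathbf Q$. The bounds above give $E(1+z_j)^{-1}\le1-\zeta+8U_I/n$. Thus
$$E_{\mathbf Q}F^{-1/2}\le E_I\big[e^{-\zeta(n-|I|)}\,E_{\mathbf Q}e^{8U_I}\big]. \tag{4}$$

*The exponential moment.* Fix $I$ and add the terms of $G_I$ one at a time, obtaining $G_t$ and $U_t$ with $U_0=0$. If $X$ is the next row value, then $U_{t+1}\le U_t+D_1+D_2$, where
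$$D_1=2\theta E_q[H'(G_t)w(X,\cdot)],\qquad D_2=\frac{2\theta^2}nE_qw(X,\cdot)^2.$$
Conditionally on the past,
$$ED_1=0,\quad |D_1|\le8\theta,\quad ED_1^2\le\frac{8\theta^2U_t}n,\quad 0\le D_2\le16\theta^2,\quad ED_2\le\frac{2\theta^2M}n.$$
The bound on $ED_1^2$ uses the operator norm of $w$. For $0\le\lambda\le16$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ now gives
$$Ee^{\lambda U_{t+1}}\le e^{64\theta^2M/n}\,Ee^{(\lambda+4096\theta^2/n)U_t}.$$
Start with $\lambda=8$ and iterate backwards at most $n$ times. The coefficient stays below $16$, so $Ee^{8U_I}\le e^{64\theta^2M}$.

Finally, $E_Ie^{-\zeta(n-|I|)}=((1+e^{-\zeta})/2)^n\le e^{-n\zeta/4}$. By (4), $2B\ge(\theta/4-69\theta^2)M$. ∎

**Lemma 2.** $n\log\frac1{1-\tau}\le CB$.

*Proof.* If $\tau\le\frac12$, the left side is at most $2n\tau\le2M$, and Lemma 1 applies. Otherwise $n\le2M\le CB$.

Put $\delta=1-\tau=E_PK_0$, and call a cell *heavy* if $K\ge(n+1)/\sqrt\delta$ there. The heavy cells have $P$-probability at most $\delta/n$. On the other cells $K\le K_0/\sqrt\delta$, so they have $Q$-probability at most $\sqrt\delta$.

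Let $\mathcal E$ be the event that some pairing of the $X_i$ with the $Y_j$ has at least $\lceil n/2\rceil$ heavy pairs. It depends only on the margins. A union bound over partial pairings gives $\mathbf P(\mathcal E)\le2^n\delta^{n/2}$. Considering the true pairing gives $\mathbf Q(\mathcal E^c)\le2^n\delta^{n/4}$. By (1), $B\ge\frac n8\log\frac1\delta-n\log2$, which proves the claim. ∎

The third test uses two results from convex geometry.

- **Geometric Brascamp–Lieb inequality** (Ball, 1989). If unit vectors $e_i\in\mathbb R^k$ and weights $c_i>0$ satisfy $\sum c_ie_ie_i^\top=I$, then $\int\prod f_i(\langle x,e_i\rangle)^{c_i}dx\le\prod(\int f_i)^{c_i}$ for integrable $f_i\ge0$.
- **Blaschke–Santaló inequality** (Santaló, 1949). For a symmetric convex body $\mathcal C\subset\mathbb R^k$ with polar $\mathcal C^\circ$, the product $\operatorname{vol}(\mathcal C)\operatorname{vol}(\mathcal C^\circ)$ is at most the squared volume of the unit ball, and hence at most $(2\pi e/k)^k$.

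Our use of the first inequality to bound a density follows Rudelson and Vershynin (2015).

**Lemma 3.** *Let $k\ge1$, and let $a(x)\in\mathbb R^k$ satisfy $\|a(x)\|\le1$ for all $x$. Put*
$$V=nE_Q\|a(X)-E_Q[a(X)\mid Y]\|^2,\qquad J=\log\det(I+n\operatorname{Cov}a(X)).$$
*Then $J\le C(B+V+k)$.*

*Proof.* Let $b(y)=E_Q[a(X)\mid Y=y]$ and $D=\sum_ia(X_i)-\sum_ib(Y_i)$. This is a function of the margins. We show that a smoothed version of $D$ is spread out under $\mathbf P$ and confined to a small set under $\mathbf Q$.

*Under the null.* Let $X'$ be an independent copy of $X$. For each nonzero value $v$ of $a(X)-a(X')$, let $m_v$ be $n/2$ times its probability. Put
$$\Sigma=I+\sum_vm_vvv^\top=I+n\operatorname{Cov}a(X),\qquad r_v^2=v^\top\Sigma^{-1}v,\qquad c_v=m_vr_v^2.$$
Then $\sum c_v\le k$. Let $Z\sim N(0,I+\sum c_vvv^\top)$ be independent of the data. Since $\|v\|\le2$, we have $E\|Z\|^2\le5k$.

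Under $\mathbf P$ the two sums in $D$ are independent. Also $|Ee^{i\langle g,a(X)\rangle}|^n\le\exp(-\sum m_v(1-\cos\langle g,v\rangle))$. By Fourier inversion, the density of $D+Z$ is at most
$$(2\pi)^{-k}\int\exp\Big(-\frac{\|g\|^2}2-\sum_v\Big[m_v(1-\cos\langle g,v\rangle)+\frac{c_v\langle g,v\rangle^2}2\Big]\Big)dg.$$

Substitute $g=\Sigma^{-1/2}x$, which has Jacobian $e^{-J/2}$. Let $e_v=\Sigma^{-1/2}v/r_v$, and take a spectral decomposition $\Sigma^{-1}=\sum_ld_le_le_l^\top$. Then $\sum c_ve_ve_v^\top+\sum d_le_le_l^\top=I$, so the weights sum to $k$. The integrand becomes
$$\prod_l\big(e^{-\langle x,e_l\rangle^2/2}\big)^{d_l}\prod_vf_v(\langle x,e_v\rangle)^{c_v},\qquad f_v(s)=\exp\Big(-\frac{1-\cos r_vs}{r_v^2}-\frac{r_v^2s^2}2\Big).$$
We have $\int f_v\le C$. Indeed, the periodic factor has integral at most $C$ over each period, because $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$. The maxima of the Gaussian factor over successive periods have a bounded sum. By Brascamp–Lieb, the density of $D+Z$ is at most $C^ke^{-J/2}$.

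*Under the alternative.* Now $D$ is a sum of $n$ independent copies of a centered vector $\xi$ with $\|\xi\|\le2$. The logarithm of $E_{\mathbf Q}e^{\langle g,D+Z\rangle}$ is at most
$$\Gamma(g)=nE\big[e^{|\langle g,\xi\rangle|}-1-|\langle g,\xi\rangle|\big]+\tfrac12\operatorname{Var}\langle g,Z\rangle.$$
This function is even and convex. Since $e^x-1-x\le x^2e^x$ for $x\ge0$, its mean over a standard Gaussian $g$ is at most $C_1(V+k)$. We take $C_1\ge2$.

Let $t\ge2C_1(V+k)$ and $\mathcal C=\{\Gamma\le t\}$. By Markov's inequality this convex body has Gaussian measure at least $\frac12$, and therefore volume at least one. Thus $\operatorname{vol}(4t\mathcal C^\circ)\le(8\pi et/k)^k$. The event $\mathcal E=\{D+Z\in4t\mathcal C^\circ\}$ satisfies
$$\mathbf P(\mathcal E)\le C^ke^{-J/2}(8\pi et/k)^k\le e^{-J/2+C_2t}.$$

In its own norm, $\mathcal C$ has a $\frac12$-net of at most $5^k$ points. Outside $\mathcal E$, some point $g$ of the net has $\langle g,D+Z\rangle>2t$. By Chernoff's bound, $\mathbf Q(\mathcal E^c)\le5^ke^{-t}\le e^{-t/2}$.

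Take $t=J/(2C_2+1)$. If this is below $2C_1(V+k)$, the lemma holds. Otherwise both errors are at most $e^{-t/2}$. Appending $Z$ does not change $B$, so (1) gives $B\ge t/4-\log2$, and the lemma holds again. ∎

### A.3 The lower bound

For any $0\le\tilde K\le K$, any row function $f$ and any column function $g$,
$$E_Q(f-g)^2\le2\big(\|f\|^2+\|g\|^2-2\langle f,\tilde Kg\rangle\big). \tag{5}$$
This holds because the expression in parentheses equals $E_P[\tilde K(f-g)^2]+E_P[(K-\tilde K)(f^2+g^2)]$.

Let $A$ be the restriction of $K_0$ to mean-zero functions in $L^2(q)$. On these functions $K_0$ acts as $u$, so $\|A\|\le1$ and $\|A\|_{\rm HS}^2\le M$. Choose row weights $\omega(x)\in[0,1]$ that minimize
$$nE_p(1-\omega)-\log\det(I-A^*\omega A),$$
where $\omega$ acts by multiplication. The objective is lower semicontinuous and finite at $\omega=0$, so a finite minimum is attained. Let $g_j$ be an orthonormal eigenbasis of $A^*\omega A$, with eigenvalues $1>s_1^2\ge s_2^2\ge\cdots$. Their sum is at most $M$.

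The derivative of the objective in $\omega(x)$ is $p(x)(\gamma(x)-n)$, where
$$\gamma(x)=\sum_j\frac{(Ag_j)(x)^2}{1-s_j^2}.$$
Therefore $\gamma\le n$ where $\omega>0$, and $\gamma\ge n$ where $\omega<1$. The second condition and $\|Ag_j\|\le1$ give
$$nE_p(1-\omega)\le E_p[(1-\omega)\gamma]=\sum_j\frac{\|Ag_j\|^2-s_j^2}{1-s_j^2}\le\sum_j\|Ag_j\|^2\le M. \tag{6}$$

We next prove that
$$\sum_j\log\frac1{1-s_j^2}\le CB. \tag{7}$$
The terms with $s_j<\frac78$ contribute at most $CM\le CB$. Let $k\le2M$ be the number of remaining terms, and suppose $k\ge1$. Put $\tilde K=\sqrt\omega K_0$ and $f_j=\tilde Kg_j/s_j$ for $j\le k$. The $f_j$ are orthonormal. Define
$$a(x)=\frac1{\sqrt n}\Big(\frac{s_jf_j(x)}{\sqrt{1-s_j^2}}\Big)_{j\le k}.$$
We check the three quantities in Lemma 3.

- The first optimality condition gives $\|a(x)\|^2\le\omega(x)\gamma(x)/n\le1$.
- By (5), $E_Q(f_j-g_j)^2\le4(1-s_j)$. Hence $V\le\sum_{j\le k}4s_j^2/(1+s_j)\le2k$.
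- For a unit vector $\beta\in\mathbb R^k$, apply (5) to $f=\sum\beta_jf_j$ and $g=\sum\beta_jg_j$. Since $Eg=0$, we get $(Ef)^2\le E_Q(f-g)^2\le\frac12$. Thus $\operatorname{Cov}(f_1,\dots,f_k)\succeq\frac12I$, and $J\ge\sum_{j\le k}\log\frac1{1-s_j^2}-k\log2$.

Lemmas 1 and 3 now give (7).

Suppose first that $\tau+E_p(1-\omega)\le\frac12$. The kernel $\tilde K=\sqrt\omega K_0$ has $E_P\tilde K\ge1-\tau-E_p(1-\omega)$. By (3) and (6), $n\log(1/E_P\tilde K)\le4M$. The mean-zero functions have codimension one, so interlacing gives $\sigma_{j+1}(\tilde K)\le s_j$. By (7) and Lemma 1, $\Lambda(Q,n)\le CB$.

Otherwise (3) and (6) give $n\le4M$. Use the kernel $K_0/2$. Its singular values are at most $\frac12$, and their squares sum to at most $(n+1)/4$. Hence $\Lambda(Q,n)\le n\log\frac1{1-\tau}+Cn\le CB$ by Lemmas 1 and 2. ∎

## B Proof of Corollary 1

The lower bound follows from Lemma 1 and Section A.1. For the upper bound take $\tilde K=K_0$, so that $n\log(1/E_PK_0)\le2M$.

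Let $s_j$ now denote the singular values of $A$, with top singular pair $f,g$. As $g$ has mean zero, $E_Q(f-g)^2\ge2(1-\rho)$. By (5), $1-s_j^2\ge1-s_1\ge(1-\rho)/2$. Since $\log\frac1{1-x}\le x\log\frac e{1-x}$ on $[0,1)$,
$$\sum_j\log\frac1{1-s_j^2}\le M\log\frac{2e}{1-\rho}.$$
Interlacing completes the proof. ∎

## C Proofs of Theorems 2 and 3

We use the entropy inequality $E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log E_{\mu'}e^f$. Taking $f=\log(\mu'/\mu'')$ gives
$$\mathrm{KL}(\mu\|\mu'')\le2\,\mathrm{KL}(\mu\|\mu')+\log(1+\chi^2(\mu'\|\mu'')). \tag{8}$$

### C.1 Removing association without changing the margins

For a law $\nu$ on ordered datasets, let $\nu^{(s)}$ be its image under the swap of the first two records in stratum $s$.

**Lemma 4.** *Suppose the records are exchangeable within strata under $\nu$, and every swap changes $f$ by at most $\epsilon$. Then*
$$|E_\nu f-E_\nu\bar f|\le\epsilon\sum_s(n_s-1)\,\mathrm{TV}(\nu,\nu^{(s)}).$$

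*Proof.* Consider one stratum. Let $f_k$ be the average of $f$ over permutations of the first $k$ values of $Y$. A conjugate of a transposition is a transposition, so every swap changes $f_k$ by at most $\epsilon$. Decomposing into cosets gives $f_k=\frac1k\sum_{j\le k}f_{k-1}\circ\pi_{jk}$, where $\pi_{jk}$ is the swap of records $j$ and $k$ and $\pi_{kk}$ is the identity.

For a swap $\pi$ and any function $F$,
$$E_\nu(F\circ\pi-F)=\tfrac12\sum_z\big(F(\pi z)-F(z)\big)\big(\nu(z)-\nu(\pi z)\big).$$
By exchangeability, $|E_\nu f_k-E_\nu f_{k-1}|\le\epsilon\,\mathrm{TV}(\nu,\nu^{(s)})$. Sum over $k=2,\dots,n_s$, and treat the strata in succession. ∎

We next construct an intermediate law in each stratum. Call a cell *small* if $|h|\le\epsilon/2$ there, and *large* otherwise. Put $a^2=E_P[h^2;\text{small}]$ and $b=E_P[|h|;\text{large}]$. Then $\ell\ge a^2+\epsilon b/2$.

Let $\tilde R$ equal $P$ on small cells and $Q$ on large cells. Its total mass $z$ lies in $[\frac12,\frac32]$ and satisfies $|z-1|\le b$. The law $R=\tilde R/z$ has the same support as $Q$, and $R\ge\frac49Q$. Moreover,
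$$\mathrm{TV}(R,P)\le b,\qquad \chi^2(R\|Q)\le z^{-2}E_P[h^2/K;\text{small}]\le8a^2,\qquad \chi^2(Q\|R)\le18a^2.$$
For $\mathbf R=\bigotimes_sR_s^{n_s}$, it follows that
$$\log(1+\chi^2(\mathbf R\|\mathbf Q))\le18L,\qquad \log(1+\chi^2(\mathbf Q\|\mathbf R))\le18L,\qquad \epsilon\sum_sn_sb_s\le2L. \tag{9}$$
Two independent records from $P_s$ have a swap-invariant law, so also $\mathrm{TV}(\mathbf R,\mathbf R^{(s)})\le4b_s$.

**Lemma 5.** *Let $\mathbf N$ be a swap-invariant law on datasets. Let $\eta_0>0$ be the least total error for testing $\mathbf N$ against $\mathbf Q$ from the margins. If $\varphi$ is $\epsilon$-MN and $\eta>0$ satisfies $\eta\ge E_{\mathbf N}\varphi+E_{\mathbf Q}(1-\varphi)$, then*
$$\eta\ge\eta_0-14\sqrt L\qquad\text{and}\qquad \log\frac1\eta\le C\Big(1+L+\log\frac1{\eta_0}\Big).$$

*Proof.* A swap changes $\varphi$ by at most $\epsilon$, so Lemma 4 gives $|E_{\mathbf R}\varphi-E_{\mathbf R}\bar\varphi|\le8L$. By (9) and Pinsker's inequality, $\mathrm{TV}(\mathbf Q,\mathbf R)\le3\sqrt L$. Hence
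$$|E_{\mathbf Q}\varphi-E_{\mathbf Q}\bar\varphi|\le\min(1,6\sqrt L+8L)\le14\sqrt L.$$
Since $E_{\mathbf N}\varphi=E_{\mathbf N}\bar\varphi$ and $\bar\varphi$ depends only on the margins, the first claim follows.

For the second, put $\Delta=1+L+\log(1/\eta_0)$. Define a law on margins $m$ by $\mu(m)=\min(\mathbf N(m),\mathbf Q(m))/\eta_0$. Let $\nu$ draw $m$ from $\mu$ and then a dataset from $\mathbf R(\cdot\mid m)$. Apply (8) first to the laws of the margins and then to the laws of the datasets. By (9) and data processing,
$$\mathrm{KL}(\nu\|\mathbf R)\le2\log(1/\eta_0)+18L,\qquad \mathrm{KL}(\nu\|\mathbf Q)\le C\Delta.$$

The law $\nu$ is exchangeable within strata, and $d\nu/d\mathbf R$ is a function of the margins. Therefore $\mathrm{TV}(\nu,\nu^{(s)})=E_\nu\vartheta_s$, where, for a pair of records in stratum $s$,
$$\vartheta_s\big((x,y),(x',y')\big)=\Big(1-\frac{R_s(x,y')R_s(x',y)}{R_s(x,y)R_s(x',y')}\Big)_+.$$
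Let $\Theta$ be the sum of these variables over $\lfloor n_s/2\rfloor$ disjoint pairs in each stratum. Under $\mathbf R$ the summands are independent, lie in $[0,1]$, and have means at most $4b_s$. Thus $\log E_{\mathbf R}e^\Theta\le4\sum_sn_sb_s$. The entropy inequality and $\epsilon\le1$ give
$$\epsilon\sum_s(n_s-1)\mathrm{TV}(\nu,\nu^{(s)})\le2\epsilon E_\nu\Theta\le C\Delta.$$

A swap changes $\log(\varphi+\eta)$ by at most $\epsilon$, and $E_\mu\bar\varphi\le\eta/\eta_0$. By Lemma 4 and Jensen's inequality,
$$E_\nu\log(\varphi+\eta)\le\log(E_\mu\bar\varphi+\eta)+C\Delta\le\log\eta+C\Delta.$$
By the entropy inequality,
$$E_\nu\log(1-\varphi+\eta)\le\log(2\eta)+C\Delta.$$
Since $(\varphi+\eta)(1-\varphi+\eta)\ge\eta$, adding these bounds gives $\log\eta\le2\log\eta+C\Delta$. ∎

### C.2 Proof of Theorem 2

*Part 1.* Consider the test (2). Changing one record changes $\Psi$ by at most $\epsilon/12$, and each permuted version of $\Psi$ by at most $\epsilon/6$. So $\log W$ changes by at most $\epsilon/4$. Both $\log\varphi$ and $\log(1-\varphi)$ are $1$-Lipschitz in $\log W$, which proves privacy. Since $\bar W=1$, concavity gives $\bar\varphi\le t/(1+t)$.

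The expectation $E_{\mathbf Q}W^{-1}$ factors over strata. One factor is $E_\pi E_{\mathbf Q}\prod_ie^{d_i}$, where $\pi$ is uniform and $d_i=\psi(X_i,Y_{\pi(i)})-\psi(X_i,Y_i)$. If $\pi(i)=i$, then $d_i=0$. Otherwise, using $E_P\psi^2\le\ell/24^2$ and $E_Q\psi^2\le2\ell/24^2$, we have
$$Ed_i=-E_P[h\psi]=-\ell/24,\qquad Ed_i^2\le6\ell/24^2.$$
Hence $Ee^{2d_i}\le1+2Ed_i+4Ed_i^2\le1-\ell/24$.

Finner's (1992) inequality states that $E\prod F_i\le\prod(EF_i^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two factors. This condition holds for the records here. Put $x=\ell/48\le1/24$, and let $N$ be the number of fixed points of $\pi$. The stratum contributes at most
$$e^{-nx}Ee^{xN}=e^{-nx}\sum_{j=0}^n\frac{(e^x-1)^j}{j!}\le e^{-nx+3x/2}\le e^{-nx/4}.$$
Thus $E_{\mathbf Q}W^{-1}\le t^2$. As $1-\varphi$ is increasing and concave in $W^{-1}$, we get $E_{\mathbf Q}(1-\varphi)\le t/(1+t)$. Altogether, $\eta_{\rm perm}\le2t/(1+t)\le\sqrt t$.

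*Part 2.* Let $\mathbf N$ be the law of a $\mathbf Q$-sample after uniformly permuting the $Y$-values within strata. Then $\eta_0=1$ and $E_{\mathbf N}\varphi\le\max\bar\varphi$. Apply the first bound of Lemma 5 when $14\sqrt L\le\frac12$, and the second otherwise.

*Part 3.* Let $\eta>0$ be at least the total error. The laws $\mathbf R$ and $\mathbf P$ can be coupled to differ in at most $\sum_sn_sb_s$ records on average. By privacy and (9),
$$E_{\mathbf R}\log(\varphi+\eta)\le\log(2\eta)+2L.$$
The entropy inequality gives $E_{\mathbf R}\log(1-\varphi+\eta)\le\log(2\eta)+18L$. Adding as before yields $\eta\ge\frac14e^{-20L}$. ∎

### C.3 Proof of Theorem 3

By additivity and Theorem 1, the two laws of all the margins have Bhattacharyya distance $B\asymp\Lambda$. The best test based on the margins has error at most $e^{-B}$. The better of this test and (2) gives the upper bound.

For the lower bound, apply Lemma 5 with $\mathbf N=\mathbf P$ and use (1). If $L+\Lambda$ is below a small constant, then $\eta\ge1-\sqrt{2B}-14\sqrt L\ge\frac14$. Otherwise $\log(1/\eta)\le C(1+L+B)\le C(L+\Lambda)$. ∎

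## D Proof of Theorem 4

Acharya, Sun and Zhang (2018) show that a sample of the stated order suffices for an $\epsilon$-DP test of uniformity on $k$ cells against all distributions at total variation distance at least $d$, with any fixed error probability. Using their test with budget $\epsilon/2$ gives the upper bound.

For the lower bound, divide the table into $k/4$ blocks of size $2\times2$. On block $j$ put
$$h=2d\,z_j\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
where the $z_j$ are independent random signs. Each resulting $Q$ has uniform marginals and $\mathrm{TV}(P,Q)=d$. Let $\nu$ be the mixture of the laws $Q^n$. A successful test has $E_\nu\varphi-E_{\mathbf P}\varphi\ge\frac23$.

Merging the cells of equal sign in each block loses no information and produces Paninski's (2008) mixture on $k/2$ cells. Distinguishing that mixture from the uniform law with constant advantage requires $n\ge c\sqrt k/d^2$, even without privacy.

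Each $Q$ has $M=4d^2$, $\tau=0$ and $\rho\le2d$. By Theorem 1, Corollary 1 and (1), its law of margins is within $Cd\le\frac13$ of the null law in total variation. Hence $E_\nu\bar\varphi-E_{\mathbf P}\varphi\le\frac13$, and Lemma 4 gives
$$\epsilon n\,\mathrm{TV}(\nu,\nu^{(1)})\ge\tfrac13.$$

Let $\hat z$ be the posterior mean of $z_1$ given $n-1$ records. Replacing one record by a fresh draw from $P$ moves $\nu$ by $d\,E|\hat z|$ in total variation. By Jensen's inequality, replacing a second record costs no more. The resulting law is invariant under the swap of these two records, so $\mathrm{TV}(\nu,\nu^{(1)})\le4d\,E|\hat z|$.

The number $N$ of the $n-1$ records that fall in the first block is Binomial$(n-1,4/k)$, independently of the signs. Given $N$, the mean of $|\hat z|$ is the total variation distance between $N$ Bernoulli trials with parameter $\frac12+d$ and $N$ with parameter $\frac12-d$. By Pinsker's inequality this is at most $\min(1,Cd\sqrt N)$. Since $E\sqrt N\le\min(EN,\sqrt{EN})$,
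$$1\le C\epsilon nd\,\min\Big\{1,\ \frac{dn}k,\ d\sqrt{\frac nk}\Big\}.$$
The three entries of the minimum give the three remaining terms of the lower bound. ∎
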